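\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\newcommand{\Rb}{\overline{R}}
\newcommand{\step}[1]{\vskip1.5ex\noindent\underline{\emph{#1}}.\ }
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries Spurious Local Minima in Beta Regression with Unknown Precision:\\[.5ex] Two Sharp Thresholds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The error bound of Ramezani and Slawski for $\ell_1$-penalized Beta regression treats the precision $\phi^*$ as known and covers only stationary points near the true parameter. We show that the restriction to nearby points cannot be dropped once the precision is estimated, even with a correct model and unlimited data. For every nondegenerate sub-Gaussian design, all spurious stationary points of the risk have precision below $\phi^*$. Conversely, any finitely many values below $\phi^*$ are the precisions of local minimizers for some bounded design with two predictors. For centered Gaussian predictors and zero true intercept, there is a phase transition. As the standard deviation $r$ of the true linear predictor grows, spurious local minimizers appear at $\phi^*=(\tau_c+o(1))r^3$, with an explicit constant $\tau_c\approx465$. Above this threshold, the largest error of a stationary point is $\min\{r,\sqrt{2\log(\phi^*/r^3)}\}+O(1)$ in the prediction norm. For isotropic Gaussian predictors, bounded fitted precision and a range of penalties that includes the one in their theorem, the same dichotomy holds for the penalized likelihood in high dimensions.
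\end{abstract}

\section{Introduction}\label{sec:intro}

Beta regression \cite{FC} describes a response in $(0,1)$ by a Beta distribution. Its mean depends on the predictors through a logit link, and its concentration is governed by a precision (or scale) parameter $\phi$. Ramezani and Slawski \cite{RS} fit this model in high dimensions by adding an $\ell_1$-penalty to the non-convex negative log-likelihood. For an $s$-sparse target $\beta^*\in\R^p$, they bound the $\ell_1$-error by a multiple of $s\log(n)\sqrt{\log(p)/n}$. The bound assumes that $\phi^*$ is known, and it applies to stationary points in a small ball around $\beta^*$. Their estimator and algorithm also optimize over $\phi$, and they leave open what can be said about the stationary point that the algorithm returns.

In this paper, we ask how far the ball can be enlarged when $\phi$ is estimated. One might expect to dispense with it altogether. In a correctly specified generalized linear model with a strictly monotone link, the dispersion cancels from the likelihood equations for $\beta$, and their expectation has $\beta^*$ as its only root. In Beta regression the precision does not cancel, and this changes the answer. We identify two thresholds for the risk, i.e., the expected negative log-likelihood.

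The first concerns the fitted precision (Theorem \ref{theo:general}). For every nondegenerate sub-Gaussian design, the half-space $\{\phi\ge\phi^*\}$ contains no stationary point other than the true parameter. No larger half-space $\{\phi\ge\phi_0\}$ has this property. In fact, two bounded predictors suffice to create any number of local minimizers at prescribed precisions below $\phi^*$, one of which selects the wrong predictor.

The second concerns the true precision under centered Gaussian predictors, as used in the simulations of \cite{RS}, with zero true intercept (Theorem \ref{theo:gauss}). For large signal strength $r$, the stationary point is unique below $\phi^*\approx465\,r^3$, and a spurious local minimizer exists above that level. Thus it is \emph{less} noise that produces the bad minimizer. For isotropic predictors, gradient flow of the risk started at the intercept-only fit converges to the worst stationary point (Proposition \ref{prop:flow}). Theorem \ref{theo:sample} carries both thresholds over to the penalized likelihood, for two families of designs in which $p$ may greatly exceed $n$.

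\vskip1.3ex
\noindent\emph{Related work}. The analysis in \cite{RS} uses the local framework of \cite{EvdG}. For several other non-convex M-estimators, all stationary points in a large region are known to be consistent \cite{LW,MBM}. Ferrari and Cribari-Neto \cite{FC} observed that $\beta$ and $\phi$ are not orthogonal. Existence and uniqueness of a global maximum have been studied for variants of Beta regression \cite{Ryd,Hahn}. We know of no earlier example of a spurious local minimizer of the risk in the standard model, and of no result that excludes one when $\phi$ is estimated. Bad local optima of a correctly specified population likelihood are known for Gaussian mixtures \cite{Jin}.

Three ideas in our proofs come from elsewhere. Saturated sigmoids are used in \cite{AHW} to create many local minima for a single neuron, on data that the model does not fit. That Gaussian predictors force the fitted vector to be parallel to $\beta^*$ goes back to \cite{Bri,LD}. Finally, the scale $r^{-3}$ is that of the Fisher information for the norm of the parameter in logistic regression \cite{CLM,CM}, and the same integral appears here.

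\vskip1.3ex
\noindent\emph{Outline}. The model and two representations of its risk are given in \S\ref{sec:method}. The results are stated in \S\ref{sec:analysis}, and \S\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\vskip1.3ex
\noindent\textbf{Notation}. Table \ref{tab:notation} collects recurring symbols. A star denotes evaluation at the true parameter, e.g., $a^*=\phi^*\mu(z^*)$. The constants $C,c>0$ may change from line to line. In Theorem \ref{theo:gauss} and its proof, $C$ is universal.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|ll|ll|}
\hline
$\theta$ & $(\beta_0,\beta,\phi)$ & $z$ & linear predictor $\beta_0+X^\top\beta$\\[.5ex]
$\mu=\mu(z)$ & $e^z/(1+e^z)$ & $\nu=\nu(z)$ & $1-\mu(z)$\\[.5ex]
$a,\ b$ & $\phi\mu,\ \phi\nu$ & $L$ & $\log(\phi/\phi^*)$\\[.5ex]
$R_n,\ R$ & empirical risk, risk & $\mathsf B,\ \Psi$ & Beta and digamma functions\\[.5ex]
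$W$ & $|G|$ with $G\sim N(0,1)$ & $m$ & $\E W=\sqrt{2/\pi}$\\
\hline
\end{tabular}
\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\section{Methodology}\label{sec:method}

\subsection{Approach}
Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of $(X,Y)$, where $Y$ given $X$ has the Beta distribution with shape parameters $a^*$ and $b^*$. Up to terms free of $\theta$, an observation contributes
\[
\ell(z,\phi;y)=\log\mathsf B(a,b)-a\log y-b\log(1-y)
\]
to the negative log-likelihood. The objective of \cite{RS} is
\begin{equation}\label{eq:obj}
R_n(\theta)+\lambda_n\|\beta\|_1,\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\beta_0+X_i^\top\beta,\phi;Y_i).
\end{equation}
Its stationary points are those with $\partial_{\beta_0}R_n=\partial_\phi R_n=0$ and $-\nabla_\beta R_n\in\lambda_n\partial\|\beta\|_1$. The risk is
\[
R(\theta)=\E R_n(\theta)=\E\rho(z,\phi;z^*),\qquad \rho(z,\phi;z^*)=\E[\ell(z,\phi;Y)\,|\,X].
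\]
We call a stationary point or local minimizer of $R$ \emph{spurious} if it differs from the global minimizer $\theta^*$.

\subsection{Representations of the Risk}
Recall that $\E[\log Y|X]=\Psi(a^*)-\Psi(\phi^*)$ and $\E[\log(1-Y)|X]=\Psi(b^*)-\Psi(\phi^*)$. Hence $\rho$ is unchanged if both $z$ and $z^*$ change sign, and
\begin{equation}\label{eq:dz}
\partial_z\rho=\phi\,\mu'(z)\{g_\phi(z)-g_{\phi^*}(z^*)\},\qquad g_\phi(z)=\Psi(a)-\Psi(b).
\end{equation}
The function $g_\phi$ is odd, strictly increasing and unbounded.

The first representation isolates the singular terms. From $\Gamma(1+x)=x\Gamma(x)$ we get
\begin{equation}\label{eq:rep1}
\rho=-\log(\phi\mu\nu)+e^L\big(\mu e^{-z^*}+\nu e^{z^*}\big)+\Xi(\mu,\mu^*,\phi),
\end{equation}
where
\[
\Xi=\log\frac{\Gamma(1+a)\Gamma(1+b)}{\Gamma(1+\phi)}+\phi\Psi(1+\phi^*)-a\Psi(1+a^*)-b\Psi(1+b^*).
\]
For fixed $\phi^*$, the function $\Xi$ is smooth on $[0,1]^2\times(0,\infty)$, and $\Xi(1,1,\phi)=0$. In particular, $\rho$ and its derivatives are $O(1+|z|+e^{|z^*|})$, locally uniformly in $\phi$. This justifies differentiation under the expectation for sub-Gaussian $X$.

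The second representation gives bounds that are uniform in $\phi$ and $\phi^*$. Define
\[
k(x)=x\{\log x-\Psi(x)\},\qquad \Omega(u)=\log\Gamma(e^u)-ue^u+e^u,\qquad D=\mu\log\frac{\mu}{\mu^*}+\nu\log\frac{\nu}{\nu^*}.
\]
The function $k$ is convex and decreases from $1$ to $1/2$ (Lemma \ref{lem:k}). Moreover $\Omega'(u)=-k(e^u)$, $D\ge0$ and $\partial_zD=\mu\nu(z-z^*)$. Substituting $\Psi(x)=\log x-k(x)/x$ yields
\begin{equation}\label{eq:rep2}
\rho=\Omega(\log a)+\Omega(\log b)-\Omega(\log\phi)+\phi D+\frac a{a^*}k(a^*)+\frac b{b^*}k(b^*)-\frac\phi{\phi^*}k(\phi^*).
\end{equation}

\section{Analysis}\label{sec:analysis}

\noindent\textbf{Assumptions}. The results on the risk use one of the following conditions. The intercept is always fitted.
\begin{itemize}
\item[\textbf{(B1)}] $X$ is sub-Gaussian with nonsingular covariance matrix.
\item[\textbf{(B2)}] $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $\beta_0^*=0$ and $r=\|\beta^*\|_\Sigma>0$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.
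\end{itemize}

\subsection{General Designs}
The following inequality holds for each value of the predictors separately.

\begin{lemma}\label{lem:point}
If $\phi\ge\phi^*$ and $(z,\phi)\ne(z^*,\phi^*)$, then $(z-z^*)\,\partial_z\rho+L\,\phi\,\partial_\phi\rho>0$.
\end{lemma}

It gives the first half of our first result.

\begin{theo}\label{theo:general}
\emph{(a)} Under \emph{\textbf{(B1)}}, every $\theta\ne\theta^*$ with $\phi\ge\phi^*$ satisfies
\begin{equation}\label{eq:mono}
(\beta_0-\beta_0^*)\,\partial_{\beta_0}R+(\beta-\beta^*)^\top\nabla_\beta R+L\,\phi\,\partial_\phi R>0.
\end{equation}
In particular, every spurious stationary point has $\phi<\phi^*$.

\emph{(b)} Let $\phi^*>\phi_1>\dots>\phi_K>0$ be arbitrary, and let $\beta_0^*=0$ and $\beta^*=(1,0)^\top$. There is a symmetric distribution on $2K+6$ points of $\R^2$, satisfying \emph{\textbf{(B1)}}, for which $R$ has local minimizers $\theta^{(j)}=(0,\beta^{(j)},\phi_j)$, $1\le j\le K$, with positive definite Hessians. No $\beta^{(j)}$ is parallel to $\beta^*$, and $\beta^{(1)}=(0,1)^\top$.
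\end{theo}

Inequality \eqref{eq:mono} says that from any point with $\phi\ge\phi^*$, the risk decreases along the straight line to $\theta^*$ in the coordinates $(\beta_0,\beta,\log\phi)$. The known-precision problem of \cite{RS} lies exactly on the boundary of this region. By part (b), confining $\phi$ to $[0.999\,\phi^*,\infty)$ already fails to exclude spurious minimizers. The designs in (b) are bounded, so they satisfy Assumptions (A1)--(A3) of \cite{RS}, with constants that depend on $\phi^*$ and the $\phi_j$.

\subsection{Gaussian Designs}
The designs in Theorem \ref{theo:general}(b) are built for the purpose. Spurious minimizers also occur with Gaussian predictors, where their onset can be located. Let $\Phi$ be the standard normal distribution function, and put $c_0=m\pi^2/12$,
\[
M(\delta)=\E e^{\delta W}=2e^{\delta^2/2}\Phi(\delta),\qquad H(\delta)=\frac{(\delta-m)M(\delta)+m}{c_0\,\delta\,(m\delta-2)}\quad(\delta>2/m).
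\]
By Lemma \ref{lem:limit}, $H$ has a unique minimizer $\delta_c$. We set $\tau_c=H(\delta_c)$. Numerically, $\delta_c\approx2.84$ and $\tau_c\approx465$; the proofs do not use these decimal values.

\begin{theo}\label{theo:gauss}
Assume \emph{\textbf{(B2)}} and put $\tau=\phi^*/r^3$. There is a universal constant $C$, and for every $\epsilon>0$ a number $r_0(\epsilon)$, such that \emph{(a)} and \emph{(b)} hold for all $r\ge r_0(\epsilon)$, all $p$ and all $\Sigma$.

\emph{(a)} If $\tau\le\tau_c-\epsilon$, then $\theta^*$ is the only stationary point of $R$.

\emph{(b)} If $\tau\ge\tau_c+\epsilon$, put $\Delta=\min\{r,\sqrt{2\log\tau}\}$. Then $R$ has a local minimizer $\wt\theta$ with
\[
\|\wt\beta-\beta^*\|_\Sigma\ge\max\{\delta_c,\Delta-C\}\qquad\text{and}\qquad\wt\phi\le Cr^3,
\]
and every stationary point of $R$ satisfies $\|\beta-\beta^*\|_\Sigma\le\Delta+C$.

\emph{(c)} If $r\to\infty$ and $\tau\to\tau_\infty\in(\tau_c,\infty)$, then eventually $R$ has exactly three stationary points: $\theta^*$, a saddle point and a strict local minimizer. The errors $\|\beta-\beta^*\|_\Sigma$ of the last two converge to the smaller and the larger root of $H(\delta)=\tau_\infty$, respectively.
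\end{theo}

The proof shows that every spurious $\beta$ lies on the segment from $0$ to $\beta^*$. For $\phi^*\ge r^3e^{r^2/2}$, part (b) therefore gives $\|\wt\beta\|_\Sigma\le C$. Almost all of the signal is then missed, although the data are nearly noiseless.

The threshold reflects a competition between two groups of observations. Most responses lie near $0$ or $1$, and for them a smaller $|z|$ can be partly offset by a smaller $\phi$. A fraction of order $1/r$ has $z^*=O(1)$. Shrinking $\beta$ by $\delta$ costs about $c_0\phi\delta^2/r^3$ on this second group. When $\tau$ is large, that cost lowers the best $\phi$ so much that the first group favors further shrinkage.

The next result shows that no unusual starting point is needed to reach a bad solution.

\begin{prop}\label{prop:flow}
Assume \emph{\textbf{(B2)}} with $\Sigma=I_p$. The gradient flow of $R$, started at the minimizer of $R$ subject to $\beta=0$, converges to the stationary point for which $\|\beta-\beta^*\|_2$ is largest.
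\end{prop}

\subsection{The Penalized Likelihood}
We now let $n\to\infty$ and allow $p\ge2$ and the sparsity $s\ge 1$ of $\beta^*$ to grow. We take $\beta_0^*=0$, keep $\phi^*$ fixed, and consider two designs.
\begin{itemize}
\item[\textbf{(G)}] $X\sim N(0,I_p)$, and $\|\beta^*\|_2=r>0$ is fixed.
\item[\textbf{(F)}] The first two coordinates of $X$ follow a fixed design from Theorem \ref{theo:general}(b), the others are i.i.d.\ $N(0,1)$ and independent of them, and $\beta^*=(1,0,\dots,0)^\top$.
\end{itemize}

\begin{theo}\label{theo:sample}
Suppose that $\log^2p=O(n)$, $\lambda_n/\sqrt{\log(p)/n}\to\infty$ and $\lambda_n\sqrt s\to0$. Fix $\eta>0$ and a compact interval $I\subset(0,\infty)$. For some $\eta'>0$, the following hold with probability tending to one.

\emph{(a)} Under \emph{\textbf{(G)}} or \emph{\textbf{(F)}}, every stationary point $\wh\theta$ of \eqref{eq:obj} with $\wh\phi\in I$ and $\wh\phi\ge\phi^*-\eta'$ satisfies $\|\wh\theta-\theta^*\|_2\le\eta$. Under \emph{\textbf{(G)}} with $(r,\phi^*)$ as in Theorem \ref{theo:gauss}(a), the condition $\wh\phi\ge\phi^*-\eta'$ can be omitted.

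\emph{(b)} Under \emph{\textbf{(G)}} with $(r,\phi^*)$ as in Theorem \ref{theo:gauss}(b), the objective \eqref{eq:obj} has a local minimizer with $\|\wh\beta-\beta^*\|_2\ge\max\{\delta_c,\Delta-C\}$.

\emph{(c)} Under \emph{\textbf{(F)}}, the objective \eqref{eq:obj} has a local minimizer within distance $\eta$ of each $\theta^{(j)}$ (padded with zeros).
\end{theo}

The conditions on $\lambda_n$ hold for the choice $\lambda_n\asymp\log(n)\sqrt{\log(p)/n}$ of \cite{RS} whenever their error bound tends to zero. Parts (b) and (c) then rule out any vanishing error bound for all stationary points, or even all local minimizers, of \eqref{eq:obj}. An upper limit on $\phi$ in part (a) is natural: if the design matrix has rank $n$, one can interpolate the responses, and \eqref{eq:obj} tends to $-\infty$ as $\phi\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Estimating the precision changes the global geometry of Beta regression. At the level of the risk, the neighborhood in \cite{RS} can be replaced by $\{\phi\ge\phi^*\}$, and by no larger half-space of this form if all sub-Gaussian designs are to be covered. For centered Gaussian predictors, zero true intercept and a strong signal, it can be dropped below $\phi^*\sim\tau_cr^3$ and not above.

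Several questions remain. First, our examples need linear predictors of large magnitude, and $r_0(\epsilon)$ is not explicit. The simulations of \cite{RS} have $\tau\approx1.25$, far below $\tau_c$, but we do not claim that their $r\approx1.47$ is covered by Theorem \ref{theo:gauss}. Second, Proposition \ref{prop:flow} concerns gradient flow of the risk from the null model. It does not settle the behavior of the proximal gradient algorithm under the data-driven initializations of \cite{RS}. Third, Theorem \ref{theo:general}(a) suggests approaching $\phi^*$ from above, and it would be useful to turn this into an algorithm with a guarantee.

\vskip4ex
\noindent{\Large\bfseries\sffamily Appendix}

\subsection*{Proof of Lemma \ref{lem:point}}
By symmetry, we may assume that $d=z-z^*\ge0$. Put $x=\log(\mu/\mu^*)\ge0$ and $y=\log(\nu^*/\nu)\ge0$. Then $x+y=d$ and $D=\mu x-\nu y=\mu d-y$. Define
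\[
f(\xi,u)=e^uk(\xi)-k(\xi e^u),\qquad \xi>0,\ u\in\R.
\]
By Lemma \ref{lem:k}, $f(\xi,0)=0$ and $\partial_uf\ge e^u/2$. For $u\ge0$, convexity of $k$ gives $\partial_\xi f=e^u\{k'(\xi)-k'(\xi e^u)\}\le0$, and hence $f(\xi,u)\le f(0+,u)=e^u-1$.

The operator $d\,\partial_z+L\phi\,\partial_\phi$ maps $\log a$, $\log b$ and $\log\phi$ to $L+\nu d$, $L-\mu d$ and $L$. Applied to \eqref{eq:rep2}, it gives $T_0+T_1+T_2$, where
\begin{gather*}
T_0=\phi\,(LD+\mu\nu d^2),\qquad T_1=(L+\nu d)f(a^*,L+x)-Lf(\phi^*,L),\\
T_2=-w\,f(b^*,v),\qquad v=L-y,\quad w=\mu d-L.
\end{gather*}
Note that $v+w=D\ge0$ and $L+\nu d=x+y-w$. Since $a^*<\phi^*$ and $f(\phi^*,L)\ge0$,
\begin{equation}\label{eq:T1}
T_1\ge(L+\nu d)\{f(\phi^*,L+x)-f(\phi^*,L)\}\ge\tfrac12e^L(e^x-1)(x+y-w)\ge0.
\end{equation}
If $d=0$, then $L>0$ and $T_2=Lf(b^*,L)>0$, so we are done. If $d>0$, then $T_0>0$, and it suffices to show that $T_1+T_2\ge0$.

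As $v+w\ge0$, the term $T_2$ can be negative only if $v>0$ and $w>0$. In that case $w<D\le\mu x$, $v\le x-w$ and $v\le L$, so that $T_2\ge-w(e^v-1)\ge-e^Lw(x-w)$. By \eqref{eq:T1}, it remains to prove that
\begin{equation}\label{eq:elem}
(e^x-1)(x+y-w)\ge2w(x-w).
\end{equation}
If $\mu\le1/2$, then $e^x-1\ge x\ge2w$. If $x\ge\log4$, then $e^x-1\ge2x\ge2w$. Either bound gives \eqref{eq:elem}. In the remaining case $\mu^*=\mu e^{-x}>1/8$, so $y=\int_{z^*}^z\mu(u)\,du\ge d/8\ge x/8$. Therefore
\[
x(x+y-w)-2w(x-w)=xy+(x-w)(x-2w)\ge xy-x^2/8\ge0,
\]
and \eqref{eq:elem} follows from $e^x-1\ge x$. \qed

\subsection*{Proof of Theorem \ref{theo:general}}
For (a), take expectations in Lemma \ref{lem:point}. The inequality is strict because either $L>0$ or, by \textbf{(B1)}, $z\ne z^*$ with positive probability.

For (b), we use three design points that produce a convex function in a limit, and $K$ rare points that add a step function to it. Until the last step, let $\beta^*=(T,0)^\top$ with $T$ large, $\beta=(T+\alpha,\gamma)^\top$ and $\beta_0=0$.

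\step{Step 1} Let $0<c_1<\dots<c_K$ and $0=\omega_0<\omega_1<\dots<\omega_K$. Give weight $1$ to each of $(1,0)$, $(2,0)$ and $(1,-1)$, and weight $(\omega_j-\omega_{j-1})e^{-T}$ to $(1,-T/c_j)$, $1\le j\le K$. Normalize the weights and multiply by an independent random sign. The sign does not affect $R$ when $\beta_0=0$.

At each of the first three points $(x_1,x_2)$, both $z$ and $z^*$ tend to $+\infty$ with $T$, while $z-z^*=\alpha x_1+\gamma x_2$. By \eqref{eq:rep1},
\[
\rho-z^*+\log\phi^*\longrightarrow e^u-u,\qquad u=L-\alpha x_1-\gamma x_2.
\]
At $(1,-T/c_j)$ we have $z^*=T$ and $z=\alpha+T(1-\gamma/c_j)$. By \eqref{eq:rep1} again, $e^{-T}\rho-e^L\nu(z)$ and its first two derivatives in $(\alpha,\gamma,L)$ are $O(T^2e^{-T})$ on compact sets. Away from $\gamma=c_j$, the function $\nu(z)$ tends to $\mathbf 1\{\gamma>c_j\}$ exponentially fast, and its derivatives tend to zero. Thus, up to an additive constant, $3R$ converges on the slab $\{c_j<\gamma<c_{j+1}\}$, with $c_{K+1}=\infty$, to
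\begin{equation}\label{eq:steplimit}
\sum_{i=1}^3(e^{u_i}-u_i)+\omega_je^L,\qquad u_1=L-\alpha,\quad u_2=L-2\alpha,\quad u_3=L-\alpha+\gamma.
\end{equation}
The convergence is in $C^2$ on compact sets, uniformly over bounded $(\omega_1,\dots,\omega_K)$.

\step{Step 2} The $u_i$ are linear coordinates, with $L=2u_1-u_2$ and $\gamma=u_3-u_1$. Hence \eqref{eq:steplimit} has a positive definite Hessian. With $q=\omega_je^L$, its gradient vanishes if and only if $e^{u_1}=1-2q$, $e^{u_2}=1+q$ and $u_3=0$. At that point,
\[
e^L=\frac{(1-2q)^2}{1+q},\qquad\gamma=-\log(1-2q),\qquad\omega_j=\frac{q(1+q)}{(1-2q)^2}.
\]
As $q$ runs through $(0,1/2)$, the first expression decreases from $1$ to $0$, and the other two increase from $0$ to $\infty$. Choose $q_j$ so that $e^L=\phi_j/\phi^*$. This determines increasing sequences $\gamma_j^\circ$ and $\omega_j^\circ$. Then choose $0<c_1<\gamma_1^\circ<c_2<\dots<c_K<\gamma_K^\circ$. For $\omega=\omega^\circ$, the limit now has a nondegenerate minimizer with precision $\phi_j$ inside the $j$-th slab.

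\step{Step 3} Fix a small closed ball around each of these minimizers, and let $\omega$ range over a sufficiently small closed box centered at $\omega^\circ$. For large $T$, Step 1 shows that $R$ has a positive definite Hessian on the $j$-th ball and a unique minimizer in its interior. The precision $\phi_{j,T}(\omega)$ of this minimizer is continuous in $\omega$. It converges uniformly to a strictly decreasing function of $\omega_j$ alone, which equals $\phi_j$ at $\omega_j^\circ$. So for large $T$, the function $\phi_{j,T}-\phi_j$ has opposite signs on the two faces of the box on which $\omega_j$ is extreme. By the Poincar\'e--Miranda theorem, these $K$ functions have a common zero. Fix such a $T$ and $\omega$.

\step{Putting together the pieces} The design is symmetric, so $R$ is even in $\beta_0$. At $\beta_0=0$, the derivative in $\beta_0$ and all mixed second derivatives involving $\beta_0$ therefore vanish. As in Step 1,
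\begin{equation}\label{eq:Apos}
\partial^2_{\beta_0}R=\E\partial_z^2\rho=\tfrac13\textstyle\sum_{i=1}^3e^{u_i}+o(1)>0
\end{equation}
if $T$ was taken large enough. So the full Hessians are positive definite. No $\beta^{(j)}$ is parallel to $\beta^*$, since $\gamma>0$. Finally, replacing $X$ by $(X^\top\beta^*,X^\top\beta^{(1)})^\top$ turns $\beta^*$ into $(1,0)^\top$ and $\beta^{(1)}$ into $(0,1)^\top$. \qed

\subsection*{Proof of Theorem \ref{theo:gauss}}
After a linear change of variables, we may assume that $\Sigma=I_p$. The main steps are as follows.
\begin{enumerate}
\item Reduce the problem to two variables.
\item Bound all stationary points, uniformly in $r$ and $\phi^*$.
\item Compute the limit of the risk when $\tau$ is bounded.
\item Find a barrier between $0$ and $\beta^*$ for every $\tau\ge\tau_c+\epsilon$.
\end{enumerate}
Steps 1 and 2 hold for all $r>0$.

\step{Step 1} Write $\beta=t\beta^*/r+\beta_\perp$ with $\beta_\perp\perp\beta^*$, and put $\sigma=\|\beta_\perp\|_2$. Then $z^*=rG$ and $z=\beta_0+tG+\sigma G'$ for independent standard normal $G$ and $G'$. Hence $R(\theta)=\Rb(\beta_0,t,\sigma,\phi)$, where $\Rb$ is smooth, does not depend on $p$, and is even in $\beta_0$ and in $\sigma$. Put $A=\E\partial_z^2\rho$. We claim that
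\begin{equation}\label{eq:reduce}
\partial_{\beta_0}\Rb=\partial_t\Rb=0,\quad\sigma\,\partial_\sigma\Rb\le0\qquad\Longrightarrow\qquad t>0,\quad A>0,\quad\sigma=\beta_0=0.
\end{equation}

By \eqref{eq:dz}, $\E[\partial_z\rho\,|\,G]$ has the sign of $\bar g(\beta_0+tG)-g_{\phi^*}(rG)$. Here $\bar g(u)$ is the mean of $g_\phi$ under the density proportional to $\mu'(z)e^{-(z-u)^2/2\sigma^2}$, and $\bar g=g_\phi$ if $\sigma=0$. These densities have a monotone likelihood ratio, so $\bar g$ is increasing. If $t\le0$, the difference above decreases strictly in $G$ from $+\infty$ to $-\infty$. Call its zero $G_0$. Then $\partial_t\Rb-G_0\,\partial_{\beta_0}\Rb=\E[(G-G_0)\partial_z\rho]<0$, a contradiction. Hence $t>0$.

Gaussian integration by parts gives
\[
\partial_t\Rb=tA-r\phi\E[\mu'(z)g_{\phi^*}'(z^*)],\qquad\partial_\sigma\Rb=\sigma A.
\]
The first identity forces $A>0$, and the second then forces $\sigma=0$.

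Suppose that $\beta_0>0$. The function $\mu'g_\phi$ is odd and positive on $(0,\infty)$, so $\E[\mu'(z)g_\phi(z)]>0$. Also $\mu'(\beta_0+tG)<\mu'(\beta_0-tG)$ for $G>0$, so $\E[\mu'(z)g_{\phi^*}(rG)]<0$. By \eqref{eq:dz}, $\partial_{\beta_0}\Rb>0$, a contradiction. The case $\beta_0<0$ is symmetric, and \eqref{eq:reduce} follows.

By \eqref{eq:reduce} and evenness, the stationary points of $R$ are exactly those of
\[
S(\delta,L)=\Rb(0,r-\delta,0,\phi^*e^L).
\]
From now on $t=r-\delta$, and by symmetry we take $z=tW$ and $z^*=rW$. A spurious stationary point has $\phi<\phi^*$ by Theorem \ref{theo:general}(a). Lemma \ref{lem:k} then gives $g_\phi>g_{\phi^*}$ on $(0,\infty)$, so $t\ge r$ would make \eqref{eq:dz} positive for all $W>0$. Thus every spurious stationary point has $0<\delta<r$, and $\delta$ is its error.

\step{Step 2} By \eqref{eq:rep2}, $S=S_0(\delta,L)+e^LU(\delta)$ with $U=\phi^*\mc D+\mc M$, where
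\begin{gather*}
S_0=\E[\Omega(\log a)+\Omega(\log b)-\Omega(\log\phi)],\qquad\mc D=\E D,\\
\mc M=\E\Big[\frac\mu{\mu^*}k(a^*)+\frac\nu{\nu^*}k(b^*)\Big]-k(\phi^*).
\end{gather*}
We bound these three terms for $0\le\delta\le r$. First, $b\le a\le\phi$, so Lemma \ref{lem:k} gives
\begin{equation}\label{eq:A12}
\begin{aligned}
A_1&:=-\partial_LS_0=\E[k(a)+k(b)-k(\phi)]\in[\tfrac12,\tfrac32],\\
A_2&:=-\partial_\delta S_0=\E[W\{\mu k(b)-\nu k(a)\}]\in\big[\tfrac12\E[W\tanh(tW/2)],\,m\big].
\end{aligned}
\end{equation}
Second, $\mc D(0)=0$ and $\mc D'(\delta)=\delta V(t)$, where $V(t)=\E[W^2\mu'(tW)]$ is decreasing on $[0,\infty)$. For $t>0$,
\begin{equation}\label{eq:V}
t^3V(t)=m\int_0^\infty u^2\mu'(u)e^{-u^2/2t^2}\,du\quad\text{increases to}\quad\frac{m\pi^2}6=2c_0,
\end{equation}
because the logistic distribution has variance $\pi^2/3$. Third,
\[
\mc M'=\E\Big[W\Big\{\mu\frac\nu{\nu^*}k(b^*)-\nu\frac\mu{\mu^*}k(a^*)\Big\}\Big].
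\]
We have $1/2\le\mu\le\mu^*$ and $\max\{1,e^{\delta W}/2\}\le\nu/\nu^*\le e^{\delta W}$. Hence
\begin{equation}\label{eq:Mbounds}
0<\mc M\le2M,\qquad M'/8-m\le\mc M'\le M',\qquad\text{where }M'=\delta M+m.
\end{equation}

The Hessian of $\log\mathsf B$ is positive definite, so $\partial_\phi^2\Rb>0$. Also $\partial_LS=e^LU-A_1$ changes sign in $L$. So $S(\delta,\cdot)$ has a unique minimizer, which is smooth in $\delta$. At this minimizer, the profile $P(\delta)=\min_LS(\delta,L)$ satisfies
\begin{equation}\label{eq:profile}
e^L=A_1/U,\qquad P'(\delta)=A_1U'/U-A_2.
\end{equation}
Moreover $P'(r)>0$, by \eqref{eq:dz} with $z=0$.

At a stationary point, \eqref{eq:A12} and \eqref{eq:profile} give $U'\le2mU$. Since $V(t)\le C(1+t)^{-3}$ and $r\le(1+t)(1+\delta)$,
\[
\phi^*\mc D\le\tau r^3\delta^2V(t)/2\le C\tau(1+\delta)^5.
\]
Together with \eqref{eq:Mbounds}, this yields $(\delta/8-4m)M(\delta)\le m+C\tau(1+\delta)^5$. As $M(\delta)\ge e^{\delta^2/2}$, we get $e^{\delta^2/2}\le C(1+\tau)(1+\delta)^5$. Take logarithms and use $\log(1+\delta)\le\delta$. Every stationary point then satisfies
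\begin{equation}\label{eq:apriori}
0\le\delta\le\min\big\{r,\ \sqrt{2\log(1+\tau)}+C\big\}.
\end{equation}
Since $\tau_c>1$, this proves the upper bound in (b).

\step{Step 3} Let $r\to\infty$ and $\tau\to\tau_\infty\in[0,\infty)$. We claim that the first and second derivatives of $S$ converge, uniformly on compact subsets of $\R^2$, to those of
\begin{equation}\label{eq:Lambda}
\Lambda(\delta,L)=e^L\{M(\delta)+c_0\tau_\infty\delta^2\}-L-m\delta.
\end{equation}
Fix $W>0$ and a compact set of $(\delta,L)$. Uniformly on this set, $\mu,\mu^*\to1$ and $\nu/\nu^*\to e^{\delta W}$. Also $b,b^*\to0$, since $\phi^*=O(r^3)$. Note that $\partial_\delta\log\mu=-W\nu$ and $\partial_\delta\log\nu=W\mu$, and that both have derivative $-W^2\mu\nu$.

Consider $S_0$. By Lemma \ref{lem:k}, $\Omega'$ and $\Omega''$ are bounded and uniformly continuous. Hence the first two derivatives of $\Omega(\log a)-\Omega(\log\phi)$ tend to zero. Since $\Omega'(-\infty)=-1$ and $\Omega''(-\infty)=0$, those of $\Omega(\log b)$ tend to those of $-L-\delta W$. All are bounded by $C(1+W^2)$.

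Consider $\mc M$. We have $k(a^*)-k(\phi^*)\to0$ by the same uniform continuity, and $k(b^*)\to1$. So the integrand, including the term $-k(\phi^*)$, converges to $e^{\delta W}$ with its first two derivatives. All are bounded by $C(1+W^2)e^{|\delta|W}$. Dominated convergence thus applies to both $S_0$ and $\mc M$.

Finally, $\phi^*\mc D\to c_0\tau_\infty\delta^2$ with two derivatives. This follows from \eqref{eq:V} and $|V'(t)|\le\E[W^3\mu'(tW)]=O(t^{-4})$, and proves the claim.

By \eqref{eq:apriori} and $e^L=A_1/U$, the stationary points of $S$ stay in a fixed compact set. They can therefore accumulate only at stationary points of $\Lambda$. If $\tau_\infty\ne\tau_c$, these are nondegenerate by Lemma \ref{lem:limit}. The convergence of two derivatives then implies that eventually $S$ has exactly one stationary point near each of them, of the same type.

For $\tau_\infty<\tau_c$ this leaves only $\theta^*$. If (a) failed along a sequence $r\to\infty$, a subsequence on which $\tau$ converges would contradict this. For $\tau_\infty>\tau_c$ we obtain (c), since the Hessian of $R$ is block diagonal and equals $A$ times the identity in the directions $(\beta_0,\beta_\perp)$, with $A>0$.

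\step{Step 4} Let $\tau\ge\tau_c+\epsilon$. We show that for large $r$ there is a $\delta_1$ with
\begin{equation}\label{eq:barrier}
\max\{\delta_c,\Delta-C\}\le\delta_1<r\qquad\text{and}\qquad P'(\delta_1)<0.
\end{equation}
Suppose first that $\delta,t\ge1$ and $\delta^2\le2\log\tau$. Put $h=\min\{\delta/2,t\}$. By the monotonicity of $V$ and \eqref{eq:V},
\[
\mc D(\delta)\ge\int_{\delta-h}^\delta uV(r-u)\,du\ge\frac{h\delta}2V(2t)\ge\frac h{16}\mc D'(\delta).
\]
Similarly,
\begin{equation}\label{eq:Dlow}
\mc D(\delta)\ge\delta^2V(r)/2\ge\delta^2V(1)/(2r^3).
\end{equation}
By \eqref{eq:Mbounds}, $\mc M'\le3\delta e^{\delta^2/2}\le3\delta\tau$. Since $U\ge\phi^*\mc D$, it follows that
\[
\frac{U'}U\le\frac{16}h+\frac6{V(1)\,\delta}.
\]
For $t\ge1$, \eqref{eq:A12} bounds $A_2$ below by a positive universal constant. By \eqref{eq:profile}, there is thus a universal $C_0\ge\delta_c$ such that $P'(\delta)<0$ whenever $\min\{\delta,t\}\ge C_0$ and $\delta^2\le2\log\tau$.

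Let $r\ge2C_0$. If $\Delta\ge2C_0$, then $\delta_1=\Delta-C_0$ satisfies \eqref{eq:barrier}. Otherwise $\tau$ lies in the compact set $[\tau_c+\epsilon,e^{2C_0^2}]$, and we take $\delta_1=\delta_c$. Along any sequence with $r\to\infty$ and $\tau\to\tau_\infty$ in this set, Step 3 and \eqref{eq:profile} give $P'(\delta_c)\to F'(\delta_c)<0$, with $F$ as in Lemma \ref{lem:limit}. So \eqref{eq:barrier} holds for all $r\ge r_0(\epsilon)$.

\step{Putting together the pieces} We have $P'(\delta_1)<0<P'(r)$. Hence the minimizers of $S$ over the strip $\delta_1\le\delta\le r$ form a nonempty compact subset $\mc K_0$ of the open strip. They are stationary, so $A>0$ on $\mc K_0$ by \eqref{eq:reduce}. Choose a compact neighborhood $\mc N$ of $\mc K_0$ in the open strip on which $A>0$.

At $\beta_0=\sigma=0$, the gradient of $\Rb$ in $(\beta_0,\sigma)$ vanishes and its Hessian in these variables is $AI_2$. So for some small $\varrho,c>0$,
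\[
\Rb\ge S+c\,(\beta_0^2+\sigma^2)\qquad\text{on}\quad\mc K=\mc N\times\{\beta_0^2+\sigma^2\le\varrho^2\}.
\]
It follows that
\begin{equation}\label{eq:trap}
\min_{\partial\mc K}\Rb>\min_{\mc K}\Rb,
\end{equation}
and that every point of $\mc K_0$ is a local minimizer of $R$ with error above $\delta_1$. By \eqref{eq:profile} and \eqref{eq:Dlow}, which holds for all $0\le\delta\le r$ when $r\ge1$, its precision is at most $3/(2\mc D)\le Cr^3$. \qed

\subsection*{Proof of Proposition \ref{prop:flow}}
We use Steps 1 and 2 of the previous proof. The intercept-only fit is unique, by strict convexity in $(a,b)$, and has $\beta_0=0$ by symmetry. By evenness, the flow stays in the plane $\beta_0=\sigma=0$, which has coordinates $(t,\phi)$. Let $\varphi(t)$ minimize $\Rb$ over $\phi$. Let $\bar t>0$ be the smallest value of $t$ at a stationary point; this point has the largest error.

For $0\le t<\bar t$ we have $P'(r-t)>0$, that is, $\partial_t\Rb<0$ at $(t,\varphi(t))$. By \eqref{eq:dz} and Lemma \ref{lem:k}, $\phi^{-1}\partial_t\Rb$ is nonincreasing in $\phi$ for $t\ge0$. Hence $\partial_\phi\partial_t\Rb\le\phi^{-1}\partial_t\Rb<0$ at $(t,\varphi(t))$, and $\varphi$ is increasing on $[0,\bar t]$.

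Now consider the rectangle $[0,\bar t]\times[\varphi(0),\varphi(\bar t)]$. We have $\partial_t\Rb<0$ on its left side and $\partial_t\Rb\ge0$ on its right side. By convexity in $\phi$, we have $\partial_\phi\Rb\le0$ at the bottom and $\partial_\phi\Rb\ge0$ at the top. So the flow never leaves the rectangle. It therefore converges to the only stationary point there, which is the corner $(\bar t,\varphi(\bar t))$. \qed

\subsection*{Proof of Theorem \ref{theo:sample}}
In both designs, the law of $(z,z^*)$ and the value of $\phi$ are determined by a fixed number of \emph{reduced coordinates}, in a way that does not depend on $n$. These are $(\beta_0,t,\sigma,\phi)$ under \textbf{(G)}. Under \textbf{(F)} they are $(\beta_0,\beta_1,\beta_2,\sigma,\phi)$, with $\sigma^2=\sum_{j>2}\beta_j^2$. Write $P_n$ for the empirical mean, and let $\zeta$ be as in Lemma \ref{lem:unif}. Constants may depend on $I$, on $\phi^*$, and on $r$ or the fixed design.

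\step{Parts (b) and (c)} For (b), let $\mc K$ be the set in \eqref{eq:trap}. For (c), let $\mc K$ be a ball of radius at most $\eta$ around $\theta^{(j)}$ in reduced coordinates. The risk is even in $\sigma$, with second derivative $\E\partial_z^2\rho>0$ by \eqref{eq:Apos}. So \eqref{eq:trap} also holds for this ball if it is small.

Regard $\mc K$ as a compact subset of the parameter space. On it, $R$ has a minimizer $\wt\theta$ with $\sigma=0$, so that $\lambda_n\|\wt\beta\|_1\le C\lambda_n\sqrt s\to0$. Let $\wh\theta$ minimize \eqref{eq:obj} over $\mc K$. By \eqref{eq:loss}, $\ell$ is bounded below when $\phi$ stays in a compact set. Hence
\[
\lambda_n\|\wh\beta\|_1\le C+R_n(\wt\theta)+\lambda_n\|\wt\beta\|_1=O_P(1).
\]
Lemma \ref{lem:unif} now gives $R(\wh\theta)\le R(\wt\theta)+o_P(1)$. By \eqref{eq:trap}, with probability tending to one $\wh\theta$ is interior to $\mc K$, and is therefore a local minimizer of \eqref{eq:obj}. Membership in $\mc K$ gives the stated bounds.

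\step{Part (a)} At any stationary point of \eqref{eq:obj},
\begin{equation}\label{eq:kkt}
P_n\partial_z\ell=P_n\partial_\phi\ell=0,\qquad|P_n[z^*\partial_z\ell]|\le\lambda_n\|\beta^*\|_1\to0,\qquad P_n[z\,\partial_z\ell]=-\lambda_n\|\wh\beta\|_1.
\end{equation}
For $\phi\in I$, \eqref{eq:loss} gives $z\,\partial_z\ell\ge|z|-C\zeta$. So for some constant $B$, with probability tending to one, all stationary points with $\wh\phi\in I$ satisfy
\[
P_n|z|+\lambda_n\|\wh\beta\|_1\le B.
\]
Since $\|P_nX\|_\infty=O_P(\sqrt{\log(p)/n})$, they also satisfy $|\wh\beta_0|\le P_n|z|+\|\wh\beta\|_1\|P_nX\|_\infty\le B+o_P(1)$.

Lemma \ref{lem:unif} therefore applies to all of these points at once. It first shows that $\E|z|\le B+o_P(1)$, which confines their reduced coordinates to a fixed compact set. It then allows us to replace $P_n$ by $\E$ in \eqref{eq:kkt}, with a uniform error $o_P(1)$. By continuity, the points lie uniformly within $o_P(1)$ of the subset $\mc Z$ of that compact set on which
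\[
\E\partial_z\rho=\E\partial_\phi\rho=\E[z^*\partial_z\rho]=0,\qquad\E[z\,\partial_z\rho]\le0.
\]
On $\mc Z$ the left side of \eqref{eq:mono} is nonpositive, so every point of $\mc Z$ other than $\theta^*$ has $\phi<\phi^*$. By compactness, there is an $\eta'>0$ such that the points of $\mc Z$ at distance at least $\eta/2$ from $\theta^*$ have $\phi\le\phi^*-2\eta'$. This proves the first assertion.

Under \textbf{(G)}, every point of $\mc Z$ satisfies the hypothesis of \eqref{eq:reduce} and is thus a stationary point of $R$. Under the conditions of Theorem \ref{theo:gauss}(a), it must equal $\theta^*$. This proves the second assertion. \qed

\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}
\subsection*{Auxiliary Results}

\begin{lemma}\label{lem:k} (Digamma properties).
The function $k$ is decreasing and convex on $(0,\infty)$, with $k(0+)=1$ and $k(\infty)=1/2$. The functions $\Omega'$ and $\Omega''$ are bounded and uniformly continuous on $\R$, with $\Omega'(-\infty)=-1$ and $\Omega''(\pm\infty)=0$. For $z>0$, $g_\phi(z)$ is strictly decreasing in $\phi$.
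\end{lemma}
\begin{proof}
By \cite[Theorem 1]{Alzer}, $k$ is strictly completely monotonic. Its limits follow from $\Psi(x)=-1/x+O(1)$ at zero and $\Psi(x)=\log x-1/(2x)+O(x^{-2})$ at infinity. By convexity,
\[
0\le\Omega''(\log x)=-xk'(x)\le2\{k(x/2)-k(x)\},
\]
which tends to zero at both ends. So $\Omega'$ and $\Omega''$ are continuous with finite limits at $\pm\infty$. Finally, $x\Psi'(x)=1+k(x)/x-k'(x)$ is strictly decreasing. Hence $\phi\,\partial_\phi g_\phi(z)=a\Psi'(a)-b\Psi'(b)<0$ when $a>b$.
\end{proof}

\begin{lemma}\label{lem:limit} (The limiting risk).
The function $H$ is strictly log-convex and tends to infinity at both ends of $(2/m,\infty)$, and $\tau_c>1$. Let $\Lambda$ be as in \eqref{eq:Lambda} and put $F(\delta)=\min_L\Lambda(\delta,L)$. The origin is a nondegenerate minimizer of $\Lambda$. If $0\le\tau_\infty<\tau_c$, there is no other stationary point. If $\tau_\infty>\tau_c$, then $F'(\delta_c)<0$ and there are exactly two others, both nondegenerate: a saddle point at the smaller root of $H=\tau_\infty$ and a local minimizer at the larger root.
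\end{lemma}
\begin{proof}
We have $(\delta-m)M+m=M'-mM=\E[(W-m)(e^{\delta W}-1)]=\delta Q(\delta)$, where
\[
Q(\delta)=\int_0^\infty e^{\delta u}\,\E[(W-m)\mathbf 1\{W>u\}]\,du.
\]
The expectation is positive for $u>0$. So $Q$ is positive and log-convex on $\R$, and grows faster than linearly. The properties of $H=Q/\{c_0(m\delta-2)\}$ follow. From $M\ge\delta^2/2$ we also get $H\ge(2/m-m)/(2c_0m)>1$.

The minimum over $L$ is attained at $e^{-L}=M+c_0\tau_\infty\delta^2$, where $\partial_L^2\Lambda=1$. So the stationary points of $\Lambda$ correspond to the zeros of $F'$, and the determinant of the Hessian there equals $F''$. We compute
\[
F'(\delta)=\frac{\delta\,\{Q(\delta)-c_0\tau_\infty(m\delta-2)\}}{M(\delta)+c_0\tau_\infty\delta^2}.
\]
The expression in braces is positive for $\delta\le2/m$, so $F''(0)>0$. For $\delta>2/m$ it equals $c_0(m\delta-2)\{H(\delta)-\tau_\infty\}$. The remaining claims follow because $H'<0$ to the left of $\delta_c$ and $H'>0$ to the right.
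\end{proof}

\begin{lemma}\label{lem:unif} (Uniform convergence).
In the setting of Theorem \ref{theo:sample}, the variable
\[
\zeta=(1+|z^*|)\big(1+|\log Y|+|\log(1-Y)|\big)
\]
has finite moments of all orders, and its law does not depend on $n$. Let $f$ be one of $\ell$, $\partial_\phi\ell$, $\partial_z\ell$, $z\,\partial_z\ell$, $z^*\partial_z\ell$ and $|z|$. Then for every $B>0$ and every compact interval $I\subset(0,\infty)$,
\[
\sup\big\{|P_nf-\E f|:\ |\beta_0|\le B,\ \|\beta\|_1\le B/\lambda_n,\ \phi\in I\big\}=o_P(1).
\]
\end{lemma}
\begin{proof}
Given $X$, the $j$-th cumulant of $\log Y$ is $\Psi^{(j-1)}(a^*)-\Psi^{(j-1)}(\phi^*)=O(e^{j|z^*|})$, and similarly for $\log(1-Y)$. The law of $z^*$ is fixed and sub-Gaussian, so the first claim follows. As in \eqref{eq:rep1},
\begin{equation}\label{eq:loss}
\ell=-\log(\mu\nu)+\Xi_0(\mu,\phi)-\phi\mu\log y-\phi\nu\log(1-y),
\end{equation}
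with $\Xi_0$ smooth on $[0,1]\times I$. The first term has derivative $\tanh(z/2)$, and all derivatives of $\mu$ decay exponentially. So each $f$ is $C\zeta$-Lipschitz in $(z,\phi)\in\R\times I$ and is bounded by $C\zeta$ at $z=0$. By passing to a finite net, it suffices to treat a fixed $(\beta_0,\phi)$.

Let $\varepsilon_i$ be independent random signs. The contraction principle \cite[Theorem 4.12]{LT} states that
\[
\E\sup_{u\in\mc U}\Big|\sum_i\varepsilon_i\psi_i(u_i)\Big|\le2\E\sup_{u\in\mc U}\Big|\sum_i\varepsilon_iu_i\Big|
\]
for bounded $\mc U\subset\R^n$ and $1$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$. Subtract the value of $f$ at $\beta=0$, symmetrize, and apply this conditionally on the data with $u_i=C\zeta_iX_i^\top\beta$. The expected supremum over $\beta$ is then at most
\[
O(n^{-1/2})+\frac{CB}{\lambda_n}\E\Big\|\frac1n\sum_i\varepsilon_i\zeta_iX_i\Big\|_\infty.
\]
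By Hoeffding's inequality and the Cauchy--Schwarz inequality, the last expectation is at most
\[
C\sqrt{\frac{\log p}n}\ \E\Big[(P_n\zeta^4)^{1/4}\max_j\Big(\frac1n\sum_iX_{ij}^4\Big)^{1/4}\Big].
\]
The $\ell_4$-norm is $1$-Lipschitz with respect to the Euclidean norm. So Gaussian concentration bounds the second moment of the maximum by $C(1+\log(p)/\sqrt n)=O(1)$; the two bounded coordinates in \textbf{(F)} do not affect this. The lemma follows from $\sqrt{\log(p)/n}=o(\lambda_n)$.
\end{proof}

\end{document}
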